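\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of Preserving Basins in Modern Hopfield Retrieval:
Backward Stability, Basin Discrepancy, and the Optimality of Relaxed Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inside an energy cell, relaxed attention is known to retrieve the same memory as the modern Hopfield flow. We determine what it costs to retrieve the flow's memory from outside the cells. Suppose that the patterns and the query have norm at most $M$, and that the flow carries the ball of radius $\varepsilon$ about the query into a cell within time $T$. Then relaxed attention reaches that cell in $\lceil 6Me^T/\varepsilon\rceil$ softmax evaluations, whatever the dimension, the temperature and the patterns. Our main theorem shows that this is optimal, up to a constant factor, among all algorithms that access the energy through finite-precision evaluations. The lower bound holds for the number of rounds of a randomized algorithm that computes derivatives of any fixed order at polynomially many points per round. For sequential deterministic algorithms it holds already in the plane. The upper bound comes from a backward error estimate, which also bounds the Hausdorff distance and the volume between discrete and continuous basins at any finite horizon. For generic patterns and large inverse temperature $\beta$, the entire basins differ on a volume $O(\theta^{1-C/\beta})$ of any bounded set of queries, where $\theta$ is the relaxation parameter, and the limiting exponent is sharp.
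\end{abstract}

\section{Introduction}\label{sec:intro}

A modern Hopfield network with patterns $\xi_1,\dots,\xi_N\in\R^d$ of norm at most $M$ answers a query with the limit of the gradient flow of
\[
E(x)=\tfrac12\|x\|^2-\beta^{-1}\log\sum_\mu e^{\beta\xi_\mu^\top x}.
\]
What one computes is an orbit of the relaxed attention map $\Psi_\theta=\mathrm{id}-\theta\nabla E$, which for $\theta=1$ is the update of \citet{ramsauer}. \citet{villatoro} proposed to judge a discretization by whether it returns the same memory as the flow, and proved that $\Psi_\theta$ does so on every \emph{energy cell}, a component of a sublevel set with a single critical point. Two questions remain for the queries outside the cells. The first, posed there as an open problem, is how far apart the discrete and continuous basins are, in measure or in Hausdorff distance. The second is which scheme finds the right memory most cheaply. That paper compares explicit, implicit and second-order schemes per softmax evaluation, and does not attempt a lower bound for general algorithms.

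We settle the second question in the worst case. Suppose that the flow brings every point within distance $\varepsilon$ of the query into one cell by time $T$. The central result, Theorem~\ref{thm:main}, is that the number of softmax evaluations needed to reach that cell is
\[
\Theta\big(Me^T/\varepsilon\big),
\]
and that relaxed attention attains it. Higher order, implicitness, adaptivity and randomization gain at most a constant factor. Parallel evaluations do not reduce the number of rounds either, so the theorem also bounds the depth of a wide network whose layers attend to the memory. The bound persists when the answer is known to be one of two given patterns, and it applies as soon as $\beta M^2$ exceeds $(Me^T/\varepsilon)^2$ by a logarithmic factor.

The upper bound rests on reversing time. The flow can separate nearby trajectories at a rate of order $\beta M^2$, so the usual error estimate has a constant exponential in $\beta$. But $\nabla^2E\preceq I$, so the reversed flow separates them at rate at most one, and an explicit step read backward is an implicit step. It follows that a discrete orbit ends exactly where the flow ends from a slightly different query, and that the perturbation of the query is bounded independently of $\beta$, $N$ and $d$ (Section~\ref{sec:backward}). This also gives Hausdorff and volume estimates of the kind the first question asks for, with no separation hypothesis (Section~\ref{sec:basins}).

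The lower bound rests on a race (Section~\ref{sec:cost}). One coordinate acts as a clock and eventually commits the state to one of two memories, according to the sign of a second coordinate. That sign is set by a signal passing through a chain of $n\asymp Me^T/\varepsilon$ weak links in unknown directions. The flow passes the whole chain before the clock runs out, from every point of the ball. An algorithm discovers one link per round. The proof of Theorem~\ref{thm:main} does not use Section~\ref{sec:basins}.

\paragraph{Related work.}
The closest work is \citet{villatoro}, from which we take the problem, the cells and the unit of cost. Convergence of Euler orbits to gradient lines was studied for mean shift by \citet{arias}, and shadowing of gradient descent under convexity or hyperbolicity by \citet{orvieto}. Their constants depend on two-sided derivative bounds, which here grow with $\beta$. The time reversal has several precedents. \citet{lions} construct the forward flow of an expansive one-sided Lipschitz field by inverting its Lipschitz backward flow, and \citet{josz} invert gradient steps by proximal steps to show that local minima are reachable. Theorem~\ref{thm:backward} is the optimal error estimate for implicit Euler on convex gradient flows \citep{rulla,nsv}, run backward and adapted to exponential time labels. Its method of proof is that of \citet{nsv}.

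For the lower bounds, hiding a chain by a random rotation is a standard device of optimization theory \citep{nemirovski,woodworth,carmon}, and placing perturbations between sample points is standard for differential equations \citep{kacewicz}. Those results concern minimization, stationary points or forward error. In our instances the two candidate minimizers are known, and the difficulty is to decide between their basins. What we add are log-sum-exp energies for which this decision is stable on a whole ball of queries and still costs as much as the upper bound, in $\varepsilon$ and in $T$.

\section{Retrieval dynamics and energy cells}\label{sec:setting}

\subsection{The flow and the relaxed attention maps}

Let $X=(\xi_1,\dots,\xi_N)$, $p(x)=\operatorname{softmax}(\beta X^\top x)$ and $F(x)=\beta^{-1}\log\sum_\mu e^{\beta\xi_\mu^\top x}$, so that $E=\frac12\|\cdot\|^2-F$. Then $\nabla F=Xp$, and $\nabla^2F$ is $\beta$ times the covariance of the patterns under $p$. In particular $F$ is convex and $\|\nabla F\|\le M$. We write $\varphi_t$ for the flow of $\dot x=-\nabla E(x)=\nabla F(x)-x$, and
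\[
\Psi_\theta(x)=(1-\theta)x+\theta\nabla F(x),\qquad
D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle\ge0 .
\]
Patterns may be repeated unless we say otherwise.

\begin{lemma}[Reversibility]\label{lem:reverse}
For $t\ge0$ and $\theta\in(0,1)$, the maps $\varphi_t$ and $\Psi_\theta$ are orientation-preserving diffeomorphisms of $\R^d$. Their inverses have Lipschitz constants at most $e^t$ and $(1-\theta)^{-1}$. Both map $\bar B(0,L)$ into itself when $L\ge M$.
\end{lemma}

\begin{proof}
The vector field is smooth with linear growth. Two trajectories satisfy
\[
\tfrac{d}{dt}\big(e^{2t}\|x-y\|^2\big)=2e^{2t}\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge0 .
\]
The map $\Psi_\theta$ is the gradient of a smooth $(1-\theta)$-strongly convex function. The last claim follows from $\|\nabla F\|\le M$.
\end{proof}

\subsection{Energy cells}

For a local minimizer $x^*$ and $c>E(x^*)$, let $U_c$ be the component of $\{E<c\}$ containing $x^*$. The \emph{escape energy} $c^*$ is the supremum of the levels at which $U_c$ contains no other critical point. We call $U_c$ a \emph{cell} of $x^*$ if $c<c^*$. A cell is bounded, and its boundary contains no critical point.

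\begin{theorem}[{\citealp[Theorem 4.5 and its proof]{villatoro}}]\label{thm:cells}
Every cell of $x^*$ is positively invariant under the flow and under $\Psi_\theta$ for $0<\theta<2$. All these dynamics converge to $x^*$ from every point of the cell.
\end{theorem}

\begin{lemma}[Size of cells]\label{lem:size}
\textup{(a)} If $E$ has at least two critical points, every cell lies in $B(0,3M)$.

\textup{(b)} Let $\xi$ be a pattern. Suppose that on $\bar B(\xi,3r)$ the patterns different from $\xi$ have total softmax weight at most $\omega$, where $4\beta M^2\omega<1$ and $12M\omega\le r$. Then some cell $U$ satisfies $\bar B(\xi,r)\subset U\subset B(\xi,3r)$.
\end{lemma}

\begin{proof}
(a) All critical points lie in $\bar B(0,M)$, where $E\le E(0)+\frac32M^2$. Hence $c^*\le E(0)+\frac32M^2$. Now use $E(x)\ge E(0)+\frac12\|x\|^2-M\|x\|$.

(b) On the ball, $\|\nabla^2F\|\le4\beta M^2\omega$ and $\|\nabla F-\xi\|\le2M\omega$. Thus $E$ is strictly convex there, and $E(x)-E(\xi)$ differs from $\frac12\|x-\xi\|^2$ by at most $r^2/2$. It is at most $r^2$ on $\bar B(\xi,r)$ and at least $4r^2$ on $\partial B(\xi,3r)$. The level $E(\xi)+2r^2$ gives the cell.
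\end{proof}

\section{Backward stability of relaxed attention}\label{sec:backward}

Consider an orbit $x^{k+1}=\Psi_{\theta_k}(x^k)$, $0\le k<K$, with $\theta_k\in(0,1)$. We give it the time labels of the exponential integrator,
\[
s_0=1,\qquad s_{k+1}=\frac{s_k}{1-\theta_k},\qquad t_k=\log s_k,\qquad T=t_K,
\]
and put $D_k=D(x^{k+1},x^k)$ and $\Gamma_k=s_k\|\nabla E(x^k)\|$.

\begin{theorem}[Backward error in the query]\label{thm:backward}
For all $X$, $\beta$ and $x^0$, the query $\tilde x=\varphi_{-T}(x^K)$ satisfies
\begin{equation}\label{eq:backward}
\|\tilde x-x^0\|^2\le\sum_{k<K}\theta_ks_{k+1}^2D_k
\le\sum_{k<K}\frac{\theta_k^2}{2(1-\theta_k)}\big(\Gamma_{k+1}^2-\Gamma_k^2\big).
\end{equation}
The second inequality holds term by term.
\end{theorem}

\begin{proof}
Write $m_k=\nabla F(x^k)$. On $[t_k,t_{k+1}]$ let $\bar x$ solve $\dot{\bar x}=m_k-\bar x$ from $x^k$, so that
\[
\bar x(t)=x^k+\frac{1-s_ke^{-t}}{\theta_k}\,(x^{k+1}-x^k).
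\]
Let $x(t)=\varphi_t(\tilde x)$. The three-point identity for $D$ gives
\begin{equation}\label{eq:three}
\begin{aligned}
\frac{d}{dt}\big(e^{2t}\|x-\bar x\|^2\big)
&=2e^{2t}\langle x-\bar x,\nabla F(x)-m_k\rangle\\
&=2e^{2t}\big(D(\bar x,x)+D(x,x^k)-D(\bar x,x^k)\big)\ \ge\ -2e^{2t}D(\bar x,x^k).
\end{aligned}
\end{equation}
By convexity, $D(\bar x,x^k)\le\theta_k^{-1}(1-s_ke^{-t})D_k$. Substituting $s=e^t$,
\[
\int_{t_k}^{t_{k+1}}2e^{2t}D(\bar x,x^k)\,dt\le\frac{2D_k}{\theta_k}\int_{s_k}^{s_{k+1}}(s-s_k)\,ds=\theta_ks_{k+1}^2D_k .
\]
Since $x(T)=\bar x(T)$, integrating \eqref{eq:three} over $[0,T]$ proves the first inequality.

For the second, let $g_k=\nabla E(x^k)$. Then
\begin{equation}\label{eq:Dk}
D_k\le\langle m_{k+1}-m_k,x^{k+1}-x^k\rangle=-\theta_k\langle m_{k+1}-m_k,g_k\rangle,
\end{equation}
and the definition of the step gives
\begin{equation}\label{eq:gk}
s_{k+1}g_{k+1}=s_kg_k-s_{k+1}(m_{k+1}-m_k).
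\end{equation}
Squaring \eqref{eq:gk} and using \eqref{eq:Dk} yields $\Gamma_{k+1}^2-\Gamma_k^2\ge2s_ks_{k+1}D_k/\theta_k$. It remains to substitute $s_k=(1-\theta_k)s_{k+1}$.
\end{proof}

For constant steps the last sum telescopes, and by Lemma~\ref{lem:reverse} every point is the end of an orbit. This gives the form used in the next section.

\begin{corollary}[Constant steps]\label{cor:constant}
If $0<\theta\le\frac12$ and $e^{-T}=(1-\theta)^K$, then for every $y\in\R^d$,
\[
\|\varphi_{-T}(y)-\Psi_\theta^{-K}(y)\|\le\theta e^T\|\nabla E(y)\| .
\]
\end{corollary}

\begin{remark}[A certificate for each query]
As noted by \citet{villatoro}, $D_k$ is the amount by which the decrease of the energy exceeds $\frac12\theta_k(2-\theta_k)\|g_k\|^2$. The middle term of \eqref{eq:backward} is therefore available during the iteration. Once $x^K$ lies in a cell, that term bounds the squared distance from the query to the continuous basin of the memory just retrieved.
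\end{remark}

\section{The discrepancy between discrete and continuous basins}\label{sec:basins}

\subsection{Arbitrary memories at a finite horizon}

If $U$ is a cell of $x^*$, the sets $\varphi_{-T}(U)$ and $\Psi_\theta^{-K}(U)$ increase to the continuous and discrete basins of $x^*$. At matching horizons they are close, with constants that involve neither the temperature nor the arrangement of the patterns.

\begin{theorem}[Hausdorff and volume estimates]\label{thm:finite}
Suppose that $E$ has at least two critical points. Let $0<\theta\le\frac12$ and $e^{-T}=(1-\theta)^K$. Every cell $U$ satisfies
\[
d_H\big(\varphi_{-T}(U),\Psi_\theta^{-K}(U)\big)\le4M\theta e^T,\qquad
\vol\big(\varphi_{-T}(U)\,\triangle\,\Psi_\theta^{-K}(U)\big)\le d\,\theta\,e^{dT}\vol(U).
\]
\end{theorem}

\begin{proof}
Put $f=\varphi_{-T}$ and $g=\Psi_\theta^{-K}$. By Lemma~\ref{lem:size}(a), $\|\nabla E\|\le4M$ on $U$, so Corollary~\ref{cor:constant} gives the first estimate.

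Let $h(\lambda,y)=(1-\lambda)f(y)+\lambda g(y)$. If $z\notin h([0,1]\times\partial U)$, then $f$ and $g$ have the same Brouwer degree on $U$ at $z$. By Lemma~\ref{lem:reverse} these degrees are the indicator functions of $f(U)$ and $g(U)$. The symmetric difference is therefore contained in $h([0,1]\times\partial U)$. Each map $h(\lambda,\cdot)$ is $e^T$-Lipschitz, and $\partial U$ is a smooth compact hypersurface with outer normal $\nabla E/\|\nabla E\|$. By the area formula, Corollary~\ref{cor:constant} and the divergence theorem, the volume of this set is at most
\[
e^{(d-1)T}\int_{\partial U}\|f-g\|\le\theta e^{dT}\int_{\partial U}\|\nabla E\|=\theta e^{dT}\int_U\tr\nabla^2E\le d\,\theta e^{dT}\vol(U).\qedhere
\]
\end{proof}

\subsection{Entire basins}

To remove the horizon we show that few queries are slow. Fix $L\ge M$, and let $\mathcal D_{\theta,\beta}$ be the set of queries in $\bar B(0,L)$ from which the flow and $\Psi_\theta$ do not converge to the same point. Recall the separation $\Delta_\mu=\min_{\nu\ne\mu}(\xi_\mu-\xi_\nu)^\top\xi_\mu$ of \citet{ramsauer}. We allow it to have either sign, so the hypothesis below holds for almost every $X$.

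\begin{theorem}[Discrepancy of the entire basins]\label{thm:entire}
Let $N\ge2$, let the patterns be distinct, and suppose that $\Delta_\mu\ne0$ for all $\mu$. There are $C$ and $\beta_0$, depending only on $X$ and $L$, such that
\[
\vol(\mathcal D_{\theta,\beta})\le C\,\theta^{1-C/\beta}\qquad\text{for all }\beta\ge\beta_0,\quad 0<\theta\le\tfrac12 .
\]
\end{theorem}

\begin{proof}
Let $\delta$ be the least distance between two patterns, $\Delta=\min_\mu|\Delta_\mu|$, $r=\Delta/(8M)$ and $\kappa=r/(4M)\le\frac1{16}$. If $\Delta_\mu>0$, the score $\xi_\mu^\top x$ exceeds all other scores by at least $\Delta/4$ on $\bar B(\xi_\mu,3r)$. For large $\beta$, Lemma~\ref{lem:size}(b) then gives a cell $U_\mu\supset\bar B(\xi_\mu,r)$. If $\Delta_\mu<0$, another score exceeds $\xi_\mu^\top x$ on $\bar B(\xi_\mu,r)$, so $p_\mu\le\frac12$ there.

Let $x$ lie in none of the cells $U_\mu$. There are two cases. If some $p_\mu(x)\ge1-\kappa$, then $\|x-\xi_\mu\|>r$ and $\|\nabla F(x)-\xi_\mu\|\le r/2$, so $\|\nabla E(x)\|\ge r/2$. Otherwise
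\[
\tr\nabla^2F(x)=\beta\sum_{\mu<\nu}p_\mu p_\nu\|\xi_\mu-\xi_\nu\|^2\ge\tfrac12\beta\delta^2\Big(1-\sum_\mu p_\mu^2\Big)\ge a\beta,\qquad a=\tfrac12\delta^2\kappa .
\]
The energy varies by at most $4L^2$ on $\bar B(0,L)$, so a trajectory spends time at most $T_*=16L^2/r^2$ in the first case.

Let $A_T$ be the set of $x\in\bar B(0,L)$ with $\varphi_T(x)\notin\bigcup U_\mu$. Its trajectories avoid the cells throughout $[0,T]$, so Liouville's formula gives $\det\nabla\varphi_T\ge e^{a\beta(T-T_*)-dT}$ on $A_T$. Since $\varphi_T$ maps $A_T$ injectively into $\bar B(0,L)$,
\[
\vol(A_T)\le\vol(B(0,L))\,e^{dT-a\beta(T-T_*)} .
\]
If $e^{-T}=(1-\theta)^K$, then $\mathcal D_{\theta,\beta}$ is covered by $A_T$ and the sets $\varphi_{-T}(U_\mu)\setminus\Psi_\theta^{-K}(U_\mu)$. The volume estimate of Theorem~\ref{thm:finite}, whose proof does not need a second critical point, gives
\[
\vol(\mathcal D_{\theta,\beta})\le C'e^{dT}\big(\theta+e^{-a\beta(T-T_*)}\big).
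\]
Choose the least such $T$ that is at least $T_*+\log(1/\theta)/(a\beta)$. It exceeds this value by at most $\log2$, and the claim follows.
\end{proof}

In particular $\limsup_{\beta\to\infty}\vol(\mathcal D_{\theta,\beta})\le C\theta$. This order is attained, so the discrepancy need not vanish at zero temperature.

\begin{proposition}[Sharpness]\label{prop:sharp}
For the patterns $\xi_0=(1,0)$, $\xi_1=(2,2)$, $\xi_2=(3,0)$ and $L=3$, one has $\liminf_{\beta\to\infty}\vol(\mathcal D_{\theta,\beta})\ge\theta/8$ for $0<\theta\le\frac12$.
\end{proposition}

\begin{proof}
First replace $F$ by $F_\infty=\max_j\xi_j^\top x$. While $\xi_0$ has the largest score, both dynamics from a query $x$ move on the curve $z(s)/s$, where $z(s)=x+(s-1)\xi_0$. The flow has $s=e^t$, and the orbit has $s=s_k=(1-\theta)^{-k}$. For $j=1,2$,
\[
(\xi_j-\xi_0)^\top z(s)=j\,(s-S_j),\qquad S_1=1-x_1-2x_2,\quad S_2=1-x_1 .
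\]
Suppose that $s_k<2$ and $s_k<S_1<S_2<\frac12(S_1+s_{k+1})$. The flow enters the cone where $\xi_1$ has the largest score at $s=S_1$. The orbit jumps into the cone of $\xi_2$ at step $k+1$. Both cones are convex and contain their pattern in the interior, so the limits are $\xi_1$ and $\xi_2$. These queries have norm at most $3$, and their area is $\frac18\sum_{s_k<2}(s_{k+1}-s_k)^2\ge\theta/8$.

Now let $\beta\to\infty$ at such a query. Each iterate converges to its counterpart above, because no iterate lies on a tie for the largest score. The flow trajectories are equi-Lipschitz, and each of their limits solves $\dot x\in\partial F_\infty(x)-x$. The broken line just described is the only solution, because the two adjacent fields cross the tie between $\xi_0$ and $\xi_1$ transversally and in the same direction. For large $\beta$ the two dynamics therefore enter the cells that Lemma~\ref{lem:size}(b) provides at $\xi_1$ and $\xi_2$. Fatou's lemma completes the proof.
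\end{proof}

\section{The optimal number of softmax evaluations}\label{sec:cost}

\subsection{The retrieval problem and the main theorem}

\begin{definition}[Instances and algorithms]
An \emph{$(\varepsilon,T)$-instance} consists of a memory $(X,\beta)$ with patterns of norm at most $M$, a query $x^0\in\bar B(0,M)$, and a cell $U$ such that $\varphi_T(\bar B(x^0,\varepsilon))\subset U$. An algorithm is given $d,M,\beta,\varepsilon,T,x^0$, and \emph{solves} the instance if it outputs a point of $U$.

Fix an order $q\ge1$, a range $R\ge2$ and a precision $\eta\in(0,1)$. An \emph{evaluation} at $x\in\bar B(0,RM)$ returns the derivatives $\nabla^kE(x)$ for $0\le k\le q$, the $k$-th with an arbitrary error of operator norm at most $\eta M^{2-k}$. In each \emph{round} the algorithm chooses a set of evaluation points, using the earlier answers and, if it is randomized, random bits. All other computation is free.
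\end{definition}

By Theorem~\ref{thm:cells}, plain attention converges from the output to the memory that the flow retrieves. The model covers Runge--Kutta, multistep and scalar-auxiliary-variable schemes, and implicit schemes solved by Picard or Newton iteration, with any step-size control.

\begin{theorem}[Optimality of relaxed attention]\label{thm:main}
Let $0<\varepsilon\le M/300$ and $T\ge28$.
\begin{enumerate}
\item[\textup{(a)}] Relaxed attention, with steps depending only on $\varepsilon/M$ and $T$, solves every $(\varepsilon,T)$-instance in $K=\lceil6Me^T/\varepsilon\rceil$ gradient evaluations. The precision it requires depends only on $\varepsilon/M$ and $T$.
\end{enumerate}
Conversely, there are constants $c,C,n_0>0$, depending only on $q$ and $R$, such that the following hold whenever the integer $n$ satisfies
\begin{equation}\label{eq:range}
n_0\le n\le c\,\frac{Me^T}{\varepsilon},\qquad n^2\log\frac n\eta\le c\,\beta M^2 .
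\end{equation}
\begin{enumerate}
\item[\textup{(b)}] If $d\ge Cn^3\log(nW)$, every randomized algorithm with $n$ rounds of $W$ evaluations fails on some $(\varepsilon,T)$-instance with probability at least $2/5$.
\item[\textup{(c)}] If $d=2$, every deterministic algorithm with $n$ evaluations in total fails on some $(\varepsilon,T)$-instance.
\end{enumerate}
In \textup{(b)} and \textup{(c)} the cell $U$ surrounds one of two patterns known in advance, and the algorithm fails even to decide which.
\end{theorem}

Two consequences are immediate. First, a scheme with backward error at most $\varepsilon$ at time $T$ solves every $(\varepsilon,T)$-instance. No scheme in the model therefore has backward error $o(1/K)$ after $K$ evaluations uniformly over all memories. This is compatible with the second-order convergence theorem of \citet{villatoro}, whose constant depends on $\beta$. Second, the cost is exponential in the retrieval time even when the margin $\varepsilon$ is a fixed fraction of $M$. We have not optimized the constants.

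\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $h=(e^{T/2}-1)/K\le\frac16$, $s_k=(1+kh)^2$ and $\theta_k=1-s_k/s_{k+1}$. Then $s_K=e^T$ and $\theta_k\le2h/\sqrt{s_{k+1}}\le\frac13$. Suppose first that the evaluations are exact. The iterates stay in $\bar B(0,M)$, so $\Gamma_k\le2Ms_k$. Theorem~\ref{thm:backward} and summation by parts give
\begin{align*}
\|\tilde x-x^0\|^2&\le4h^2\sum_{k<K}\frac{\Gamma_{k+1}^2-\Gamma_k^2}{s_{k+1}}
\le4h^2\bigg(\frac{\Gamma_K^2}{s_K}+\sum_{k=1}^{K-1}\Gamma_k^2\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\bigg)\\
&\le16h^2M^2\Big(s_K+\sum_{k=1}^{K-1}(s_{k+1}-s_k)\Big)\le\frac{32M^2e^{2T}}{K^2}\le\frac89\,\varepsilon^2 .
\end{align*}
Hence $x^K=\varphi_T(\tilde x)\in U$.

Now let step $k$ use $g_k-e_k$ with $\|e_k\|\le\eta M$. The iterates stay in $\bar B(0,(1+\eta)M)$, and the trajectory through $x^K$ stays in $\bar B(0,3Me^T)$ on $[0,T]$. The interpolant solves $\dot{\bar x}=m_k+e_k-\bar x$. This adds
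\[
-2e^{2t}\langle x-\bar x,e_k\rangle,\qquad\theta_k\langle m_{k+1}-m_k,e_k\rangle,\qquad\theta_ks_{k+1}e_k
\]
to the right-hand sides of \eqref{eq:three}, \eqref{eq:Dk} and \eqref{eq:gk}, respectively. All the vectors involved have norm at most $C(T)M$. The bound on $\|\tilde x-x^0\|^2$ thus increases by at most $C(T,K)M^2\eta$, which is below $\varepsilon^2/9$ for small $\eta$.
\end{proof}

\subsection{A clock and two memories}\label{sec:frame}

Both lower bounds use the following construction. We take $c$ sufficiently small and then $n_0$ sufficiently large. Constants in $O(\cdot)$ depend only on $q$ and $R$.

The substitution $(x,X,\beta)\mapsto(\lambda x,\lambda X,\beta/\lambda^2)$ preserves the dynamics and the quantities $\varepsilon/M$, $\beta M^2$ and $\eta$. We may therefore take $M=100\sqrt2$, so that $\varepsilon<\frac12$. Write $x=(\tau,u,y)\in\R\times\R\times\R^{d-2}$, and set
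\begin{gather*}
x^0=(-1,0,0),\qquad\xi_\pm=(100,\pm100,0),\qquad\rho=RM,\\
T_0=\min\{T-28,\log(\rho n)\},\qquad T_1=T_0+14,\qquad\gamma=\tfrac15e^{-T_1}.
\end{gather*}
By \eqref{eq:range},
\begin{equation}\label{eq:scales}
\varepsilon e^{-T_0}\le\frac1{\rho n},\qquad\frac1\gamma=O(n),\qquad\beta\ge n^2 .
\end{equation}
For a sign $\sigma\in\{+,-\}$, identified with $\pm1$, the energy will be $E=\frac12\|x\|^2-\beta^{-1}\log Z$, where
\begin{equation}\label{eq:Z}
Z=\big(1+e^{\beta(\tau+\gamma)}\big)e^{\beta G(x)}+e^{\beta(\xi_+^\top x-25)}+e^{\beta(\xi_-^\top x-25)} .
\end{equation}
Here $e^{\beta G}$ is a finite positive combination of exponentials $e^{\beta\xi^\top x}$ with $\|\xi\|\le3$, and $G$ satisfies:
\begin{enumerate}
\item[(G1)] $G\ge0$, $G(0)\le1$, $|\partial_uG|\le1/n$ and $\|\nabla_yG\|\le2$;
\item[(G2)] $0\le\partial_\tau G\le\frac1{10}$, and $\partial_\tau G=O(n^{-2})$ where $\tau\le0$;
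\item[(G3)] $\sigma\,\partial_uG\ge0$ where $\sigma u\ge0$.
\end{enumerate}
Thus $Z$ describes a memory with weighted patterns. The weights are removed at the end of this subsection. On $\bar B(\xi_\pm,3)$ the pattern $\xi_\pm$ has softmax weight at least $1-2e^{-\beta}$. The proof of Lemma~\ref{lem:size}(b) is unaffected by weights, and gives cells with $\bar B(\xi_\pm,1)\subset U_\pm\subset B(\xi_\pm,3)$.

Let $\pi_0,\pi_+,\pi_-$ be the three summands of \eqref{eq:Z} divided by $Z$, and let $a=(1+e^{-\beta(\tau+\gamma)})^{-1}$. The flow is
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\tau&=-\tau+\pi_0(a+\partial_\tau G)+100(\pi_++\pi_-),\\
\dot u&=-u+\pi_0\,\partial_uG+100(\pi_+-\pi_-),\\
\dot y&=-y+\pi_0\nabla_yG .
\end{aligned}
\end{equation}

\begin{lemma}[The race]\label{lem:race}
Consider a trajectory from $\bar B(x^0,\varepsilon)$, and let $T_2$ be the first time at which $\tau=\frac1{10}$.
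\begin{enumerate}
\item[\textup{(i)}] $T_1<T_2<T_1+6$, and $\pi_\pm=O(n^{-2})$ on $[0,T_2]$.
\item[\textup{(ii)}] If $\sigma u\ge1/(200\rho n)$ at some time in $[T_1,T_2]$, then $\|x(T_0+28)-\xi_\sigma\|<\frac12$. In particular $x(T)\in U_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As long as $\tau+|u|\le\frac18$, we have $\pi_\pm\le e^{-12\beta}$, because $Z\ge1$. Hence $|u(t)-e^{-t}u(0)|\le2/n$. As long as also $\tau\le-2\gamma$, we have $a\le e^{-\beta\gamma}$, and hence $\tau(t)=e^{-t}\tau(0)+O(n^{-2})$. Now $\tau(0)\le-\frac12$, $\tau(0)+|u(0)|<0$ and $e^{-T_1}=5\gamma$. By \eqref{eq:scales}, both conditions persist up to $T_1$. After $T_1$ the bound on $u$ gives $|u|\le3/n$, so the first condition persists up to $T_2$.

At all times $\dot\tau\ge-\tau+a$, so $\tau(t)\ge-\frac32e^{-t}$. For $t\ge T_1+3$ this gives $\tau\ge-\gamma$, hence $a\ge\frac12$ and $\dot\tau\ge\frac12-\tau$. Therefore $\tau\ge0.45$ for all $t\ge T_1+6$.

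(ii) While $\sigma u>0$ we have $\pi_\sigma\ge\pi_{-\sigma}$, so (G3) gives $\sigma\dot u\ge-\sigma u$. On $[T_1+6,T_1+14]$ it follows that $\sigma u\ge e^{-14}/(200\rho n)$, and thus $\pi_{-\sigma}\le e^{-200\beta\sigma u}=O(n^{-2})$. On the same interval $\tau\ge0.45$, $|u|\le M$ and $\|y\|\le2$. By (G1) and (G2), the first summand of $Z$ is at most $e^{\beta(1.1\tau+7)}$, while $\xi_\sigma^\top x-25\ge100\tau-25$. Hence $\pi_0\le e^{-12\beta}$ and $\dot x=\xi_\sigma-x+O(n^{-2})$. At time $T_1+14=T_0+28\le T$, the distance to $\xi_\sigma$ is at most $2Me^{-8}+O(n^{-2})<\frac12$.
\end{proof}

\begin{lemma}[Invisible terms]\label{lem:invisible}
Fix an absolute constant $c_0>0$. Deleting from $Z$ terms whose total relative weight at $x$ is $\omega\le4n\,e^{-c_0\beta/n^2}$ changes $\nabla^kE(x)$ by at most $\frac12\eta M^{2-k}$ for $0\le k\le q$.
\end{lemma}

\begin{proof}
For $k\ge1$, the $k$-th derivative of $\log Z$ is $\beta^k$ times the $k$-th cumulant of the patterns under the softmax distribution. The deletion changes that distribution by $\omega$ in total variation. Cumulants are polynomials in moments, so $\nabla^kE$ changes by at most $C_k\beta^{k-1}M^k\omega$. For $k=0$ the change is $\beta^{-1}|\log(1-\omega)|$, which obeys the same bound. Finally,
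\[
(\beta M^2)^q\omega=O\big(n^{2q+1}e^{-c_0\beta/(2n^2)}\big),
\]
and by \eqref{eq:range} this is an arbitrarily small multiple of $\eta$ when $c$ is small.
\end{proof}

It remains to remove the weights. Each family of memories below is compact and uses finitely many values of the weights. Replace these by nearby rationals with a common denominator. By continuous dependence, the trajectories of Lemma~\ref{lem:race}(ii) still enter $B(\xi_\sigma,1)$. Lemma~\ref{lem:size}(b) still applies, and $\nabla^kE$ changes by less than $\frac12\eta M^{2-k}$ on $\bar B(0,\rho)$. Clearing the denominator turns the weights into multiplicities and adds the same known constant to every energy of the family. It therefore suffices to treat the weighted memories \eqref{eq:Z}, with answers accurate to half the tolerance.

\subsection{A hidden chain}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $v_1,\dots,v_n\in\R^{d-2}$ be orthonormal. Put $Y_j=\sqrt n\,\langle v_j,y\rangle$ for $1\le j\le n$, and $Y_0=1$. Define the links
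\[
\ell_j=\frac{Y_{j-1}+Y_j}{n}-\frac1{n^2}\quad(1\le j\le n),\qquad
\ell_{n+1}=\frac1n\Big(Y_n+\frac{\sigma u}{20\rho}-\frac1{10}\Big),
\]
and let
\[
e^{\beta G}=\prod_{j=1}^{n+1}\big(1+e^{\beta\ell_j}\big).
\]
With $a_j=(1+e^{-\beta\ell_j})^{-1}$,
\[
\partial_\tau G=0,\qquad\sigma\,\partial_uG=\frac{a_{n+1}}{20\rho n},\qquad\nabla_yG=\frac1{\sqrt n}\sum_{j=1}^n(a_j+a_{j+1})v_j .
\]
Also $G(0)\le1/n+(n+1)\beta^{-1}\log2$. Thus (G1)--(G3) hold.

\emph{The flow retrieves $\xi_\sigma$.} Start anywhere in $\bar B(x^0,\varepsilon)$. By \eqref{eq:flow},
\[
\dot Y_j=-Y_j+\pi_0(a_j+a_{j+1}).
\]
Hence $Y_j(t)\ge-\alpha_j$ for $t\ge T_0$, where $\alpha_j=e^{-T_0}|Y_j(0)|$. The Cauchy--Schwarz inequality and \eqref{eq:scales} give
\[
\sum_j\alpha_j\le n\varepsilon e^{-T_0}\le1/\rho<0.01 .
\]
Define $t_1=T_0$ and $t_{j+1}=t_j+5(\alpha_j+\alpha_{j+1}+2/n)$, so that $t_n\le T_0+10.1$. We claim that $\ell_j\ge0$ on $[t_j,T_1]$ for $1\le j\le n$.

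This holds for $j=1$ because $Y_0=1$. If it holds for $j$, then $\pi_0a_j\ge\frac25$ on $[t_j,T_1]$ by Lemma~\ref{lem:race}(i). Thus $\dot Y_j\ge\frac15$ whenever $Y_j\le\frac15$, and
\begin{equation}\label{eq:rise}
Y_j(t)\ge\min\big\{\tfrac15,\ \tfrac15(t-t_j)-\alpha_j\big\}\qquad(t_j\le t\le T_1).
\end{equation}
For $t\ge t_{j+1}$ this gives $Y_j\ge\alpha_{j+1}+2/n$, so $\ell_{j+1}\ge0$. The claim follows.

By \eqref{eq:rise} with $j=n$, we have $Y_n\ge\frac15$ on $[T_1-1,T_1]$, and so $\ell_{n+1}\ge0$ there. The equation for $u$ now yields
\[
\sigma u(T_1)\ge-\varepsilon e^{-T_1}+(1-e^{-1})\,\frac25\cdot\frac1{20\rho n}-O(n^{-2})\ge\frac1{100\rho n}.
\]
By Lemma~\ref{lem:race}(ii), every choice of $(v_j)$ and $\sigma$ gives an $(\varepsilon,T)$-instance with cell $U_\sigma$.

\emph{The algorithm does not learn $\sigma$.} At a point $x$, let $J(x)$ be the largest $j$ with $\ell_j(x)>-1/(2n^2)$, or $0$ if there is none. Answer an evaluation at $x$ with the derivatives of the energy obtained by deleting the factors $j>J(x)$ from $e^{\beta G}$. The deleted terms have relative weight at most $(n+1)e^{-\beta/(2n^2)}$, so Lemma~\ref{lem:invisible} shows that the answers are admissible.

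Choose $\sigma$ and the frame $(v_j)$ uniformly and independently, and fix the random bits of the algorithm. Consider an auxiliary run in which, during round $i$, the index $J$ is computed among $j\le i$ only. The points evaluated in round $i$ of this run depend only on $v_1,\dots,v_{i-1}$, and its output after $n$ rounds is independent of $\sigma$. Let $\mathcal G$ be the event that, for each $i$, every point evaluated in round $i$ of the auxiliary run satisfies
\[
|Y_j|\le\frac1{4n}\qquad\text{for all }i\le j\le n .
\]
Since $|u|\le\rho$, such a point has $\ell_j\le-1/(2n^2)$ for all $i<j\le n+1$. By induction on the round, the true run coincides with the auxiliary run on $\mathcal G$.

Given $v_1,\dots,v_{i-1}$, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-2-n$. A uniform unit vector $v\in\R^m$ satisfies $\Pr(|\langle v,y\rangle|>\lambda\|y\|)\le2e^{-m\lambda^2/2}$ \citep[Lemma 2.2]{ball}. Since $\|y\|\le\rho$,
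\[
\Pr(\mathcal G^c)\le2n^2W\exp\Big(-\frac{d-2-n}{32\rho^2n^3}\Big)\le\frac1{10}
\]
when $C$ is large. A point of $U_\sigma\subset B(\xi_\sigma,3)$ determines $\sigma$. The average probability of success is therefore at most $\frac12+\frac1{10}$, and on some instance the algorithm fails with probability at least $\frac25$.
\end{proof}

\subsection{The planar case}

In the plane there are no directions to hide. Instead, the signal is delivered at values of the clock that the algorithm has not inspected.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $r=1/(400n)$. For $0\le i\le4n$ put $\tau_i=10ri\in[0,\frac1{10}]$ and
\[
A_i(\tau)=\tau_i\tau-\tfrac12\tau_i^2=\tfrac12\tau^2-\tfrac12(\tau-\tau_i)^2 .
\]
For $I\subset\{1,\dots,4n-1\}$ let
\[
e^{\beta G}=\sum_{i=0}^{4n}e^{\beta A_i}\Big(1+e^{\beta r(u-4r)}+e^{\beta r(-u-4r)}\Big)+\sum_{i\in I}e^{\beta A_i}\,e^{\beta r(\sigma u+3r)} .
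\]
We call the terms of the second sum \emph{hidden}. Each is $e^{7\beta r^2}$ times a term of the first sum with the same index. By \eqref{eq:range} we may assume that $e^{-\beta r^2}\le n^{-3}$. Conditions (G1) and (G3) are immediate. Condition (G2) holds because $A_i\le A_0-50r^2$ for $i\ge1$ and $\tau\le0$.

\emph{The algorithm does not learn $\sigma$.} Run it with the answers for $I=\emptyset$. The first coordinate of each evaluation point is at distance less than $10r$ from at most two of the $\tau_i$. Let $I$ consist of the indices in $\{1,\dots,4n-1\}$ that are never approached in this way, so that $|I|\ge n$. If $i\in I$, then at every evaluation point one of $A_{i\pm1}$ exceeds $A_i$ by at least $50r^2$. The hidden terms thus have total relative weight at most $4ne^{-43\beta r^2}$ there. By Lemma~\ref{lem:invisible}, the answers are admissible for this $I$ and for both signs.

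\emph{The flow retrieves $\xi_\sigma$.} Start anywhere in $\bar B(x^0,\varepsilon)$. Since $|\partial_uG|\le r$, Lemma~\ref{lem:race}(i) and \eqref{eq:scales} give
\[
\sigma u\ge-\varepsilon e^{-t}-r-O(n^{-2})\ge-2r\qquad\text{on }[T_0+1,T_2].
\]
On this interval the terms of $e^{\beta G}$ with $u$-slope $-\sigma r$ have relative weight at most $e^{-2\beta r^2}$. Hence $\sigma\dot u\ge-\sigma u-O(n^{-2})$. If moreover $|\tau-\tau_i|\le5r$ for some $i\in I$, then $A_i$ is the largest of the $A_k$, and the $i$-th hidden term exceeds every term with $u$-slope zero by a factor at least $e^{\beta r^2}$. At such times $\sigma\dot u\ge-\sigma u+r-O(n^{-2})$.

These values of $\tau$ fill a subset of $[0,\frac1{10}]$ of length at least $10rn=\frac1{40}$. The clock crosses $[0,\frac1{10}]$ with $0.4\le\dot\tau\le1.2$, so the crossing lasts at most $\frac14$, and it ends at $T_2$. Consequently
\[
\sigma u(T_2)\ge-2re^{-13}+\frac{e^{-1/4}}{48}\,r-O(n^{-2})\ge\frac r{100}\ge\frac1{200\rho n}.
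\]
By Lemma~\ref{lem:race}(ii), each sign gives an $(\varepsilon,T)$-instance with cell $U_\sigma$. The algorithm returns the same point for both, and so fails on one of them.
\end{proof}

\begin{remark}[Scope of the lower bounds]\label{rem:scope}
The bounds concern algorithms that reach the memory only through evaluations. They do not apply to algorithms that read $X$. The precision may be arbitrarily fine, at a logarithmic cost in $\beta$, but it must be finite, since the proofs rely on exponentially small terms being invisible. The hard memories have very many patterns, most of them repeated. A sufficiently small perturbation makes the patterns distinct, by the continuity argument of Section~\ref{sec:frame}, but it does not make them well separated.
\end{remark}

\section{Conclusions}

Outside the energy cells, relaxed attention with $\theta<1$ retrieves the memory that the flow retrieves from a nearby query. The distance between the two queries has a bound that can be computed along the orbit, and an a priori bound independent of the temperature, the dimension and the number of patterns. The resulting cost of $O(Me^T/\varepsilon)$ softmax evaluations is optimal in the worst case, and the same number of rounds is needed when evaluations are made in parallel.

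Three problems remain open. When $\beta M^2$ is smaller than $(Me^T/\varepsilon)^2$, condition \eqref{eq:range} still gives a lower bound of order $M\sqrt\beta$, up to a logarithm, but we have no matching upper bound. We do not know whether the lower bound holds for memories with polynomially many patterns, counted with multiplicity. Finally, we do not know whether the loss $C/\beta$ in the exponent of Theorem~\ref{thm:entire} can be removed.

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2016)]{arias}
E.~Arias-Castro, D.~Mason and B.~Pelletier.
On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm.
\emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem[Ball(1997)]{ball}
K.~Ball.
An elementary introduction to modern convex geometry.
In \emph{Flavors of Geometry}, MSRI Publications 31, 1--58, 1997.

\bibitem[Carmon et~al.(2020)]{carmon}
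Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Math. Program.} 184, 71--120, 2020.

\bibitem[Josz and Ouyang(2025)]{josz}
C.~Josz and W.~Ouyang.
Reachability of gradient descent.
arXiv:2509.12165, 2025.

\bibitem[Kacewicz(1984)]{kacewicz}
B.~Z. Kacewicz.
How to increase the order to get minimal-error algorithms for systems of ODE.
\emph{Numer. Math.} 45, 93--104, 1984.

\bibitem[Lions and Seeger(2023)]{lions}
P.-L. Lions and B.~Seeger.
Transport equations and flows with one-sided Lipschitz velocity fields.
arXiv:2306.13288, 2023.

\bibitem[Nemirovski(1994)]{nemirovski}
A.~Nemirovski.
On parallel complexity of nonsmooth convex optimization.
\emph{J. Complexity} 10, 451--463, 1994.

\bibitem[Nochetto et~al.(2000)]{nsv}
R.~H. Nochetto, G.~Savar\'e and C.~Verdi.
A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations.
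\emph{Comm. Pure Appl. Math.} 53, 525--589, 2000.

\bibitem[Orvieto and Lucchi(2019)]{orvieto}
A.~Orvieto and A.~Lucchi.
Shadowing properties of optimization algorithms.
arXiv:1911.05206, 2019.

\bibitem[Ramsauer et~al.(2021)]{ramsauer}
H.~Ramsauer et~al.
Hopfield networks is all you need.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Rulla(1996)]{rulla}
J.~Rulla.
Error analysis for implicit approximations to solutions to Cauchy problems.
\emph{SIAM J. Numer. Anal.} 33, 68--87, 1996.

\bibitem[Villatoro(2026)]{villatoro}
F.~R. Villatoro.
Basin-preserving discretizations of modern Hopfield retrieval dynamics: energy cells, dissipation, and the attention limit.
arXiv:2608.21304, 2026.

\bibitem[Woodworth and Srebro(2017)]{woodworth}
B.~Woodworth and N.~Srebro.
Lower bound for randomized first order convex optimization.
arXiv:1709.03594, 2017.

\end{thebibliography}
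\end{document}
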